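\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cl}{^{\mathrm{cl}}}
\allowdisplaybreaks
\title{Hiding solutions beyond the threshold: Forced and unforced instances of binary model RB are fine-grained equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Below the satisfiability threshold, hiding a solution in model RB preserves hardness because it hardly changes the distribution. Above the threshold this argument fails, and we replace it by reductions. For binary constraints of fixed tightness, we prove that the backtracking exponent is optimal for unforced instances at one density between half the threshold and the threshold, for arbitrarily large polynomial domains, if and only if it is optimal for forced instances at every density and every polynomial domain size. If this optimality holds at tightness $1-(1-p)^K$, then on large enough polynomial domains any $K$ solutions, with arbitrary overlaps, can be hidden at tightness $p$ so that detecting them takes exponential time. Without any assumption, and for every arity, the optimal time exponent of forced instances is continuous in the density and is maximal at the threshold. The method also applies to cliques. If finding a clique of size $(1+\epsilon)\log_2n$ in a random graph needs time $n^{(\epsilon^2/2-o(1))\log_2n}$ for one $\epsilon\in(0,1)$, then detecting a planted clique of size $c\log_2n$ needs time $n^{(1/2-o(1))\log_2n}$ for every constant $c\ge2$.
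\end{abstract}

\section{Introduction}

Random constraint satisfaction problems (CSPs) supply two kinds of apparently hard satisfiable instances. Below the satisfiability threshold, a random instance has exponentially many solutions, and the task is to find any of them. Above the threshold, one has to hide a solution in the instance, and the task is to recover it. The first kind is the subject of random optimization. The second is the subject of statistical inference and a source of cryptographic constructions. It is natural to ask whether the hardness of the first kind accounts for the hardness of the second.

The usual way to show that hiding a solution preserves hardness is to show that the forced and unforced distributions are close. Juels and Peinado \cite{JP} did this for cliques of size up to $2\log_2n$, and quiet planting \cite{ACO,KZ} does it for random CSPs. Such an argument stops at the satisfiability threshold, beyond which the two distributions are almost disjoint. There, the evidence for hardness has come from experiments and restricted classes of algorithms (see \cite{AJM,Ahmadi} for several hidden solutions), or from reductions between planted problems \cite{AAK,HS}.

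Model RB is a random CSP with growing domains. Xu and Li located its threshold exactly \cite{XL00} and proved lower bounds for tree-like resolution \cite{XL06}. Its forced instances are standard benchmarks. In experiments they are about as hard as unforced ones \cite{XBHL}, and they show the peak of hardness at the threshold that is familiar from \cite{CKT}. Zhou \cite{Zhou} studied instances with one or two arbitrary hidden solutions below the threshold, through moments of the number of solutions. That paper argued that algorithms perform equally well on forced and unforced instances, proposed a use in cryptography, and asked about the performance of algorithms on forced instances and about hiding more solutions.

In this paper we compare forced and unforced instances \emph{at different densities}, for all algorithms. For binary constraints, any improvement on the backtracking exponent for forced instances, however far above the threshold, improves it for unforced instances at every density between half the threshold and the threshold, once the domain is a large enough polynomial. The converse holds too. Thus one assumption about instances in which nothing is hidden determines the time exponent of forced instances at every density. The same assumption, at a suitable tightness and for large domains, shows that any fixed number of arbitrarily overlapping solutions can be hidden undetectably. We also prove, unconditionally and for every arity, that the time exponent is maximal at the threshold. For model RB and for cliques, we know of no earlier reduction that derives hardness far above the threshold from hardness of search below it.

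The proof uses the self-similarity of the binary model. After some variables are assigned, a block of the remaining ones forms a smaller RB instance, whose relative density we can prescribe. (For cliques this is the passage to a common neighbourhood, as in \cite{AKS}.) If the block is above its threshold then it is rarely satisfiable, but when it is, it behaves like a forced instance. This gives an algorithm with an exponentially small success probability \emph{on average over instances}. The main difficulty is to obtain the same success exponent on almost every instance, so that restarts work. We do this by two random perturbations, analysed with Shearer's entropy inequality \cite{CGFS} and with the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{MOS}. Hardness amplification for related problems appears in \cite{BR,HS}, and our detection results use the hybrid argument \cite{Yao}.

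Section \ref{sec:results} gives the model and the results. Section \ref{sec:transfer} proves the transfer inequality and the lemmas on which everything else rests. Section \ref{sec:rest} proves the other results on model RB, and Section \ref{sec:cliques} treats cliques. We end with some open questions.

\section{Model RB and Main results}\label{sec:results}

\subsection{Model RB}

Fix an arity $k\ge2$, constants $\alpha,r>0$ and a rational tightness $p\in(0,1)$, and put $q=1-p$. An \emph{unforced} instance has:
\begin{itemize}
\item variables $x_1,\dots,x_n$, each with domain $[d]$, where $d=\lfloor n^\alpha\rfloor$;
\item $m=\lfloor rn\ln n\rfloor$ independent constraints. Each has a uniformly random ordered scope of $k$ distinct variables, and a uniformly random set of $Q=\lceil qd^k\rceil$ allowed tuples.
\end{itemize}
The list of scopes is the \emph{hypergraph} $H$. To generate a \emph{forced} instance, choose a uniformly random assignment $\sigma$ and condition every constraint to be satisfied by $\sigma$. We write $\Pr_f,\E_f$ for this experiment, and $\Pr,\E$ for the unforced one.

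The threshold of \cite{XL00} is $r_c=-\alpha/\ln q$. We use the relative density $\rho=r/r_c$ and put $\Lambda=\log_{1/q}d$. If $N$ is the number of solutions, then
\[
m=(\rho+o(1))n\Lambda,\qquad \E[N\mid H]=\E[N]=d^{(1-\rho+o(1))n}.
\]
The forced law has density $N/\E[N]$ with respect to the unforced law, and given a forced instance $I$, the assignment $\sigma$ is uniform among its solutions. Hence, for every algorithm $\A$,
\begin{equation}\label{eq:identity}
\Pr_f[\A(I)=\sigma\mid H]=\frac{\Pr[\A(I)\text{ is a solution}\mid H]}{\E[N]}.
\end{equation}

Algorithms are randomized, can draw uniform integers, and have worst-case time bounds. They may use advice of polynomial length depending only on $n$. (Our reductions use it only for a few integer parameters and, in Theorem \ref{thm:many}, for the overlaps.) ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, and $y_+=\max\{y,0\}$.

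\subsection{Main results}

Let $F_k(\alpha,\rho)$ be the infimum of all $\tau$ such that some algorithm running in time $d^{\tau n}$ finds a solution of a forced instance w.h.p. For $\rho<1$ and $\alpha>1/k$, define $U_k(\alpha,\rho)$ in the same way for unforced instances. We suppress $p$ from the notation.

Put $\varphi(s)=s-\rho s^k$. For a typical hypergraph, level $sn$ of the backtracking tree has expected size $d^{(\varphi(s)+o(1))n}$. Dividing the widest level by the number of solutions gives the \emph{backtracking exponent}
\[
B_k(\rho)=\max_{0\le s\le1}\varphi(s)-(1-\rho)_+.
\]
It vanishes for $\rho\le1/k$, and
\[
B_2(\rho)=\frac{\min\{1,2\rho-1\}^2}{4\rho}\qquad(\rho\ge1/2).
\]
This exponent is always achievable (Theorem \ref{thm:peak}). Our main result says that in the binary model it is optimal everywhere as soon as it is optimal at one nontrivial density for large domains.

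\begin{theorem}\label{thm:main}
For each tightness $p$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\rho\in(1/2,1)$ such that $U_2(\alpha,\rho)=B_2(\rho)$ for arbitrarily large $\alpha$.
\item[(b)] There is $\rho>1/2$ such that $F_2(\alpha,\rho)=B_2(\rho)$ for arbitrarily large $\alpha$.
\item[(c)] $F_2(\alpha,\rho)=B_2(\rho)$ for all $\alpha,\rho>0$, and $U_2(\alpha,\rho)=B_2(\rho)$ for all $\alpha>1/2$ and $\rho<1$.
\end{enumerate}
Moreover, they hold if for some $k\ge3$ and $\rho>1/k$ we have $F_k(\alpha,\rho)=B_k(\rho)$ for arbitrarily large $\alpha$.
\end{theorem}

We do not prove these statements themselves, which imply $\mathrm P\ne\mathrm{NP}$. The equivalence has the following quantitative form. For $\rho>1/2$, let
\[
\Delta(\alpha,\rho)=4\rho\,\bigl(B_2(\rho)-F_2(\alpha,\rho)\bigr)
\]
be the normalized saving of the best algorithms over backtracking.

\begin{theorem}\label{thm:transfer}
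Let $\alpha>0$, $\rho,\rho'>1/2$ and $0<u\le\min\{1,\frac{2\rho-1}{2\rho'-1}\}$. Then
\[
\Delta(\alpha,\rho)\ge u^2\,\Delta(u\alpha,\rho').
\]
\end{theorem}

The next theorem holds for every arity. It proves the easy--hard--easy shape for optimal algorithms, whatever the height of the peak may be.

\begin{theorem}\label{thm:peak}
Fix $k,\alpha$ and $p$.
\begin{enumerate}
\item[(i)] $F_k(\alpha,\rho)\le B_k(\rho)$. If $\rho<1$ and $\alpha>1/k$, then $U_k(\alpha,\rho)=F_k(\alpha,\rho)$. Neither exponent changes if the required success probability is lowered to $d^{-o(n)}$.
\item[(ii)] The function $\rho\mapsto F_k(\alpha,\rho)$ is continuous. It is nondecreasing on $(0,1]$, and $\rho^{1/(k-1)}F_k(\alpha,\rho)$ is nonincreasing on $[1,\infty)$.
\end{enumerate}
\end{theorem}

For example, suppose that forced binary instances at twice the threshold, with domain exponent $\alpha$, can be solved in time $d^{o(n)}$. Theorems \ref{thm:transfer} and \ref{thm:peak} then give $U_2(6\alpha,3/4)\le2/27$, whereas $B_2(3/4)=1/12$.

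We turn to several hidden solutions. Fix $K$, and for each $n$ take arbitrary assignments $\sigma^1,\dots,\sigma^K$. Relabel the values of each variable by an independent uniform permutation. This keeps all overlaps, and prevents an algorithm from knowing the assignments in advance. A \emph{$K$-forced} instance is obtained by conditioning every relation to allow all $K$ relabelled assignments, the scopes remaining uniform.

This law can be far from the unforced law even below the threshold. For $k=2$ and a typical hypergraph, the expected number of pairs of solutions agreeing on half of the variables is $d^{(3/2-7\rho/4+o(1))n}$, which tends to zero for $\rho>6/7$. So arbitrary solutions can in general be hidden only computationally. The \emph{advantage} of a test is the absolute difference of its acceptance probabilities under the two laws.

\begin{theorem}\label{thm:many}
Let $k=2$, and fix $p$, $K\ge1$, $\rho\ge1/2$ and $\tau<1/(4K\rho)$. Suppose that the statements of Theorem \ref{thm:main} hold for tightness $1-(1-p)^K$. Then for all sufficiently large $\alpha$ and every choice of the $K$ assignments, no algorithm running in time $d^{\tau n}$ distinguishes $K$-forced from unforced instances with advantage at least $1/n$ for all large $n$.
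\end{theorem}

In particular, under this assumption, if the probabilities that such an algorithm solves $K$-forced and unforced instances both converge, then the limits agree. This is the conclusion sought in \cite{Zhou} for $K\le2$ and $\rho<1$. For $K=1$ and $\rho>1$, the bound matches $B_2(\rho)$ as $\alpha\to\infty$. It also applies to certifying that an unforced instance is unsatisfiable, since a certifier is a test.

\section{Proof of Theorem \ref{thm:transfer}}\label{sec:transfer}

Note that $n=o(m)$, and that $e^{-o(m)}$ and $d^{-o(n)}$ mean the same. We use two consequences of Hoeffding's inequality and a union bound. Let $e(S)$ count the scopes inside a set $S$ of variables. Call $H$ \emph{regular} if
\[
e(S)\le\bigl((|S|/n)^k+\zeta\bigr)m\qquad\text{for all }S.
\]
Given a partition of the possible scopes into $O(n)$ classes, call $H$ \emph{balanced} if the numbers of constraints in the classes differ from their means by at most $\zeta m$ in total. Each property fails with probability at most $2^{O(n)}e^{-\zeta^2m/2}$. We let $\zeta\to0$ slowly enough that this is negligible compared with any given probability $e^{-o(m)}$.

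We begin with two general propositions, which will also be used for cliques. For the first, take a finite set of \emph{points} and a finite set of \emph{cells}, each cell having a set of points as its support. Certain sets of $t$ points are \emph{candidates}. A group permutes points and cells, respects supports, and acts transitively on the candidates. An input $\omega$ assigns a bit to every cell. Under the law $\mu^\sigma$, the cells supported in the candidate $\sigma$ have bit $1$, and the other bits are independent $\mathrm{Bernoulli}(q)$.

\begin{proposition}\label{prop:dilute}
Suppose that $\Pr[\A(\omega)=\sigma]\ge\varepsilon>0$ for a uniform candidate $\sigma$ and $\omega\sim\mu^\sigma$. Let $0<\theta<1$. There is an algorithm $\A_1$, making one call to $\A$, such that for every $\sigma$,
\[
\mu^\sigma\Bigl\{\omega:\ \Pr[\A_1(\omega)=\sigma]\ge\tfrac1{16}\theta^t\varepsilon^{1+2\theta}\Bigr\}\ge\tfrac18\varepsilon^{2\theta}.
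\]
\end{proposition}

\begin{proof}
Apply a random group element to the input and its inverse to the output. Then $f(\omega)=\Pr[\A(\omega)=\sigma]$ has the same mean under $\mu=\mu^\sigma$ for every $\sigma$, and we may take this mean to be $\varepsilon$. The algorithm $\A_1$ puts each point in a set $W$ independently with probability $\theta$, redraws from $\mathrm{Bernoulli}(q)$ every cell not supported in $W$, and runs $\A$.

Fix $\sigma$ and condition on $\sigma\subseteq W$, which has probability $\theta^t$. The cells of $\sigma$ are kept. Every other cell has a point outside $\sigma$, so it is kept with probability at most $\theta$. Given $W$ and $\omega$, the output is $\sigma$ with probability $f_W(\omega)$, where $f_W$ is the conditional expectation of $f$ given the kept cells.

Let $\nu=f\mu/\varepsilon$. Since $f\le1$, its relative entropy satisfies $D(\nu\|\mu)\le\ln(1/\varepsilon)$. Order the cells. The chain rule writes $D(\nu\|\mu)$ as a sum of nonnegative terms $D_e$, one for each cell $e$. As $\mu$ is a product measure, convexity shows that conditioning on fewer earlier cells can only decrease $D_e$. So the marginals on the kept cells satisfy $D(\nu_W\|\mu_W)\le\sum_{e\text{ kept}}D_e$, and
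\[
\E_W D(\nu_W\|\mu_W)\le\theta\ln(1/\varepsilon).
\]

Consider the event $f_W(\omega)\ge\varepsilon/2$, which depends only on $W$ and the kept cells. For $\omega\sim\nu$ it has probability at least $1/2$, because $\nu_W$ has density $f_W/\varepsilon$. If $\pi$ is its probability for $\omega\sim\mu$, the data processing inequality gives
\[
\theta\ln(1/\varepsilon)\ge\tfrac12\ln(1/\pi)-\ln2,
\]
that is, $\pi\ge\varepsilon^{2\theta}/4$. For a set of $\omega$ of measure at least $\pi/2$, the event has conditional probability at least $\pi/2$. On this set $\A_1$ outputs $\sigma$ with probability at least $\theta^t(\pi/2)(\varepsilon/2)$.
\end{proof}

\begin{proposition}\label{prop:noise}
Let $\mu=\prod\mu_i$ and $\nu=\prod\nu_i$ be product measures on a finite space. Suppose that $\mu_i\ge q\nu_i$ for all $i$, and $\mu_i=\nu_i$ for all but at most $m$ indices. Obtain $\omega'$ from $\omega$ by redrawing each coordinate from $\mu_i$, independently with probability $\delta\in(0,1)$. If $\nu(\mathcal G)\ge\pi>0$ and $0<\xi<1$, then
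\[
\Pr[\omega'\in\mathcal G\mid\omega]\ge(1-\delta)^m(\pi\xi)^{2/(q\delta)}
\]
for all $\omega$ outside a set of $\nu$-measure at most $\xi$.
\end{proposition}

\begin{proof}
Put $s=q\delta/2$, and let $T$ be the operator that redraws each coordinate from $\nu_i$ with probability $2s$. By \cite[Corollary 1.11]{MOS}, on any finite product space, an operator of this kind that keeps each coordinate with probability at most $(1-a)/(1-b)$ satisfies $\|Tf\|_b\ge\|f\|_a$ for $b<a<1$ and $f>0$. Take $a=s$ and $b=-s$, and let $f$ tend to $1_{\mathcal G}$. This gives $\E_\nu[(T1_{\mathcal G})^{-s}]\le1/\pi$.

On a coordinate with $\mu_i\ne\nu_i$, our transition kernel satisfies
\[
(1-\delta)\mathrm{Id}+\delta\mu_i\ge(1-\delta)\bigl[(1-2s)\mathrm{Id}+2s\nu_i\bigr].
\]
On the other coordinates it redraws from $\nu_i$ with probability $\delta\ge2s$. Hence $\Pr[\omega'\in\mathcal G\mid\omega]\ge(1-\delta)^m\,T'T1_{\mathcal G}(\omega)$ for a Markov operator $T'$ preserving $\nu$. Jensen's inequality gives $\E_\nu[(T'T1_{\mathcal G})^{-s}]\le1/\pi$, and Markov's inequality finishes the proof.
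\end{proof}

We return to model RB. In a \emph{Bernoulli} instance, each tuple of each constraint is allowed independently with probability $q$. Forced Bernoulli instances are defined as before, and (\ref{eq:identity}) holds for them with $\E[N]=d^nq^m$.

A \emph{$(\tau,h,\gamma)$-guesser} is an algorithm running in time $d^{(\tau+o(1))n}$ with the following property. There is a set of \emph{good} hypergraphs, of probability at least $d^{-(\gamma+o(1))n}$, such that on a forced Bernoulli instance with any good hypergraph it outputs $\sigma$ itself with probability at least $d^{-(h+o(1))n}$. Put
\[
G_k(\alpha,\rho)=F_k(\alpha,\rho)+(1-\rho)_+.
\]

\begin{lemma}\label{lem:toguess}
Suppose that an algorithm running in time $d^{\tau n}$ solves forced instances with probability $d^{-o(n)}$, or that $\rho<1$ and it solves unforced instances with probability $d^{-o(n)}$. Then there is a $(\tau,(1-\rho)_+,0)$-guesser.
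\end{lemma}

\begin{lemma}\label{lem:tosolve}
If there is a $(\tau,h,\gamma)$-guesser with $\gamma\le1/4$, then $G_k(\alpha,\rho)\le\tau+h+C\sqrt\gamma$, where $C$ depends only on $p$ and $\rho$.
\end{lemma}

These two lemmas give
\begin{equation}\label{eq:G}
G_k(\alpha,\rho)=\inf\{\tau+h:\text{ there is a }(\tau,h,0)\text{-guesser}\}.
\end{equation}

\begin{lemma}\label{lem:window}
We have $G_k(\alpha,\rho)\le\max_{[0,1]}\varphi$. Further, let $2\le j\le k$ and $0\le a<b\le1$, with $\varphi'(a)>0\ge\varphi'(b)$. Put
\[
u=\varphi'(a),\qquad\lambda=b-a,\qquad\rho'=\frac\rho u\binom kj a^{k-j}\lambda^{j-1},
\]
where $0^0=1$. If $\rho'>0$, then
\begin{equation}\label{eq:window}
G_k(\alpha,\rho)\le\varphi(a)+\lambda u\,G_j(u\alpha,\rho').
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Apply Lemma \ref{lem:window} with $k=j=2$, $a=(1-u)/(2\rho)$ and $\lambda=u\rho'/\rho$. Then $\varphi'(a)=u$ and $\varphi'(b)=u(1-2\rho')<0$. The condition $b\le1$ is equivalent to $u(2\rho'-1)\le2\rho-1$. Since $\varphi(a)=(1-u^2)/(4\rho)$ and $G_2(\alpha,\rho)=(1-\Delta(\alpha,\rho))/(4\rho)$, inequality (\ref{eq:window}) becomes
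\[
1-\Delta(\alpha,\rho)\le1-u^2+u^2\bigl(1-\Delta(u\alpha,\rho')\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:toguess}}

Let $\varepsilon=d^{-o(n)}$ be the success probability. Call $H$ good if it is regular and the success probability given $H$ is at least $\varepsilon/2$. Good hypergraphs have probability at least $\varepsilon/3$. In the unforced case, (\ref{eq:identity}) shows that for good $H$ the algorithm outputs $\sigma$ on a forced instance with probability at least $d^{-(1-\rho+o(1))n}$.

In the forced case, group the assignments by the set $S$ on which they agree with $\sigma$. For regular $H$,
\[
\E_f[N\mid H]\le\sum_Sd^{n-|S|}\Bigl(\frac Q{d^k}\Bigr)^{m-e(S)}\le2^n\max_{0\le s\le1}d^{(\varphi(1)-\varphi(s)+o(1))n}=:M.
\]
By concavity $\min\varphi=\min\{0,\varphi(1)\}$, so $M=d^{((1-\rho)_++o(1))n}$. Given a good $H$, with probability at least $\varepsilon/4$ the algorithm succeeds and $N\le4M/\varepsilon$. Since $\sigma$ is uniform among the solutions, the output equals $\sigma$ with probability at least $\varepsilon^2/(16M)$.

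It remains to accept Bernoulli inputs. To \emph{resize} a relation, add or delete uniformly random tuples until it has the desired size. A forced Bernoulli relation has size $Z\sim1+\mathrm{Bin}(d^k-1,q)$. Resizing it to $Q$ keeps the tuple of $\sigma$ with probability $\E\min\{1,Q/Z\}=1-o(1)$, and conditionally on this it produces a forced RB relation. Resizing all $m$ relations therefore costs a factor $e^{-o(m)}$ in probability. \qed

\subsection{Proof of Lemma \ref{lem:tosolve}}

\textbf{Step 1.} Fix a good $H$. Take the pairs (variable, value) as points, the pairs (constraint, tuple) as cells and the assignments as candidates. The group permutes each domain. Apply Proposition \ref{prop:dilute} with $t=n$, $\theta=n/m$ and $\varepsilon=d^{-(h+o(1))n}$. Both $\theta^n$ and $\varepsilon^\theta$ are $e^{-o(m)}$.

Now average over $H$. For every $\sigma$ we get a set $\mathcal G_\sigma$ of Bernoulli instances on each of which $\A_1$ outputs $\sigma$ with probability at least $d^{-(h+o(1))n}$. Its forced probability given $\sigma$ is at least $d^{-(\gamma+o(1))n}$.

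\textbf{Step 2.} Fix a rational $\delta\in(0,1/2]$. Let $\A_2$ replace each constraint, including its scope, by a fresh unforced one with probability $\delta$, and then run $\A_1$. Apply Proposition \ref{prop:noise} with the $m$ constraints as coordinates, $\nu$ the forced Bernoulli law given $\sigma$, and $\xi=1/n$. It shows that w.h.p.\ a forced Bernoulli pair $(I,\sigma)$ satisfies
\begin{equation}\label{eq:hit}
\Pr[\A_2(I)=\sigma\mid I,\sigma]\ge d^{-(h'+o(1))n},\qquad h'=h+\rho\log_q(1-\delta)+\frac{2\gamma}{q\delta}.
\end{equation}

\textbf{Step 3.} Given a forced RB instance $I$, let $\A_3$ draw independent $Z_i\sim1+\mathrm{Bin}(d^k-1,q)$, resize the $i$th relation to $Z_i$, and run $\A_2$. Given $I$, $\sigma$ and the $Z_i$, the resizing keeps $\sigma$ a solution with probability $R=\prod_i\min\{1,Z_i/Q\}$. Concentration of the binomial gives $\E\ln(1/R)=o(m)$, so $R=e^{-o(m)}$ w.h.p.

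Given $I$, $\sigma$ and the $Z_i$, let $I^*$ be the outcome of the resizing conditioned to keep $\sigma$. Then $(I^*,\sigma)$ is a forced Bernoulli pair. By Markov's inequality, w.h.p.\ $(I,\sigma)$ is such that, with conditional probability at least $1/2$, both $R=e^{-o(m)}$ and $(I^*,\sigma)$ satisfies (\ref{eq:hit}). Thus (\ref{eq:hit}) holds w.h.p.\ for $\A_3$ on forced RB pairs.

\textbf{Step 4.} Since $\sigma$ is uniform among the solutions, w.h.p.\ at least half of the solutions of $I$ are each output with probability at least $d^{-(h'+o(1))n}$. The forced law has density $N/\E[N]$, so $N\ge\max\{1,\E[N]/n\}$ with probability at least $1-1/n$. Hence w.h.p.\ $I$ is such that one run finds a solution with probability at least $d^{-(h'-(1-\rho)_++o(1))n}$. Repeating independently and checking the outputs gives $G_k(\alpha,\rho)\le\tau+h'$. Finally let $\delta$ tend to $\sqrt\gamma$. \qed

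\subsection{Proof of Lemma \ref{lem:window}}

We work with unforced Bernoulli instances. By (\ref{eq:identity}), finding a solution with probability $d^{-(w+o(1))n}$ given $H$ is the same as guessing with $h=w+\varphi(1)$.

A \emph{greedy step} at $x_i$, made after all earlier variables are assigned, reads the $m_i$ constraints whose variable of largest index is $x_i$, and picks a value satisfying them. Different values involve different tuples. So if these relations have not been read before, the step succeeds with probability
\[
1-(1-q^{m_i})^d\ge\tfrac12\min\{1,dq^{m_i}\}=\tfrac12d^{-(m_i/\Lambda-1)_+}.
\]
Here $\E m_i=m\binom{i-1}{k-1}/\binom nk=(1-\varphi'(i/n)+o(1))\Lambda$, uniformly in $i$. Suppose that the $m_i$ deviate from their means by $o(m)$ in total. Then all greedy steps with $s_1n<i\le s_2n$ succeed with probability at least $d^{-(w+o(1))n}$, where
\begin{equation}\label{eq:greedy}
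w=\int_{s_1}^{s_2}(-\varphi'(s))_+\,ds.
\end{equation}
On $[0,1]$ this is $\max\varphi-\varphi(1)$. With (\ref{eq:G}), this proves the first assertion.

For the second, split the variables into consecutive blocks $X_1,X_2,X_3$ at $\lfloor an\rfloor$ and $\lfloor bn\rfloor$. Let $n'=|X_2|$. Let $d'$ and $m'$ be the domain size and the number of constraints of the $j$-ary model with $n'$ variables and parameters $(u\alpha,\rho')$. Then $d'\le d$, and
\[
(d')^{n'}=d^{(\lambda u+o(1))n},\qquad m'=(\lambda u\rho'+o(1))n\Lambda.
\]
Let $\A'$ be a $(\tau',h',0)$-guesser for that model. Divide the constraints into the following classes.
\begin{itemize}
\item For $x\in X_1\cup X_3$: those whose variable of largest index is $x$.
\item For $x\in X_2$: the \emph{filters} of $x$, which involve $x$ and $k-1$ variables of $X_1$. Their mean number is $(k\rho a^{k-1}+o(1))\Lambda=(1-u+o(1))\Lambda$.
\item The \emph{inner} constraints, with $j$ variables in $X_2$ and $k-j$ in $X_1$. Their mean number is $(\binom kja^{k-j}\lambda^j+o(1))m=m'+o(m)$.
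\item All remaining constraints.
\end{itemize}
Put $\ell=\max\{0,\lfloor\log_{1/q}(d/(2d'))\rfloor\}=(1-u+o(1))\Lambda$. The algorithm is as follows.
\begin{enumerate}
\item Assign $X_1$ by greedy steps.
\item For each $x\in X_2$, keep the first $d'$ values that satisfy its first $\ell$ filters (all of its filters, if there are fewer).
\item Take the first $m'$ inner constraints, substitute the values of $X_1$, and restrict them to the kept values. If there are fewer than $m'$, add fresh random $j$-ary Bernoulli constraints. Assign $X_2$ by running $\A'$ on this instance.
\item Assign $X_3$ by greedy steps.
\end{enumerate}

The hypergraph $H'$ in step 3 depends only on $H$ and the added scopes, and it is uniformly distributed. So it is good for $\A'$ with probability $\pi=d^{-o(n)}$. Call $H$ good if it is balanced for the above classes and $H'$ is good with conditional probability at least $\pi/2$. Such $H$ have probability at least $\pi/3$. Fix one.

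The four steps read disjoint sets of relations, so we may multiply the following conditional bounds. By (\ref{eq:greedy}) and the signs of $\varphi'$, step 1 succeeds with probability $d^{-o(n)}$, and step 4 with probability at least $d^{-(\varphi(b)-\varphi(1)+o(1))n}$. In step 2, either $\ell=0$ or the number of surviving values of $x$ is binomial with mean at least $2d'$. So this step succeeds with probability at least $2^{-n}$. In step 3 the restricted relations are independent Bernoulli relations. By (\ref{eq:identity}), $\A'$ satisfies them with probability at least $d^{-(\lambda u(h'-1+\rho')+o(1))n}$.

Each constraint that was never read is satisfied independently with probability $q$. These are the constraints whose variable of largest index lies in $X_2$, other than those used in steps 2 and 3. Since $H$ is balanced, there are $(z+o(1))n\Lambda$ of them, where
\[
z=\rho(b^k-a^k)-\lambda(1-u)-\lambda u\rho'=\varphi(a)-\varphi(b)+\lambda u(1-\rho').
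\]
So we find a solution with probability at least $d^{-(w+o(1))n}$, where
\[
w=z+\lambda u(h'-1+\rho')+\varphi(b)-\varphi(1)=\varphi(a)+\lambda uh'-\varphi(1).
\]
This is a $(\lambda u\tau',\varphi(a)+\lambda uh',0)$-guesser. Applying (\ref{eq:G}) to both models gives (\ref{eq:window}). \qed

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:peak} and \ref{thm:many}}\label{sec:rest}

We start with Theorem \ref{thm:peak}, which is needed for Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:peak}}

(i) The bound $F_k\le B_k$ is the first assertion of Lemma \ref{lem:window}. By Lemmas \ref{lem:toguess} and \ref{lem:tosolve}, an algorithm with time $d^{\tau n}$ and success probability $d^{-o(n)}$, on forced instances or (for $\rho<1$) on unforced ones, gives $F_k\le\tau$.

It remains to show $U_k\le F_k$ for $\rho<1$ and $\alpha>1/k$. It suffices that $N/\E[N]\to1$ in probability, since the two laws are then at total variation distance $o(1)$. Xu and Li \cite{XL00} proved this when $kq\ge1$. Restricting their second moment to regular hypergraphs covers every $p$, as follows.

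Let $\mathcal R$ be the event that $H$ is regular, and let $Y=1_{\mathcal R}N/\E[N]$. Then $\E Y\to1$ and $\E Y^2\le\E[1_{\mathcal R}q^{-e(S)}]$, where $S$ is the agreement set of two independent uniform assignments. Fix $1/k<\beta<\min\{1,\alpha\}$, and then $\epsilon\in(0,1)$ with $r\epsilon^{k-1}/q<\alpha-\beta$.

The sets with $|S|\ge\epsilon n$ contribute at most $2^n\max_{\epsilon\le s\le1}d^{-(\varphi(s)-o(1))n}=o(1)$, because $\varphi(s)\ge(1-\rho)s$. For a set of size $i<\epsilon n$, averaging over $H$ gives $\E q^{-e(S)}\le\exp(m(i/n)^k/q)$. This is $1+o(1)$ for $i\le n^{1-\beta}$. Since $\Pr[|S|=i]\le(en/(id))^i$, the remaining sizes contribute at most
\[
\sum_{i>n^{1-\beta}}\Bigl(\frac{en^\beta}d\,n^{r\epsilon^{k-1}/q}\Bigr)^i=o(1).
\]
Thus $\E Y^2\le1+o(1)$, as required.

(ii) Let $\rho_1<\rho_2$. Append fresh constraints to a forced Bernoulli instance of density $\rho_1$ until its density is $\rho_2$. With probability $d^{-(\rho_2-\rho_1+o(1))n}$ they are all satisfied by $\sigma$, and conditionally on this the result is a forced instance. Averaging over the added scopes as in Lemma \ref{lem:window}, we get from (\ref{eq:G})
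\begin{equation}\label{eq:up}
G_k(\alpha,\rho_1)\le G_k(\alpha,\rho_2)+\rho_2-\rho_1.
\end{equation}
If $\rho_1\ge1/k$, Lemma \ref{lem:window} at density $\rho_2$, with $j=k$, $a=0$ and $b=(\rho_1/\rho_2)^{1/(k-1)}$, gives
\begin{equation}\label{eq:down}
G_k(\alpha,\rho_2)\le(\rho_1/\rho_2)^{1/(k-1)}G_k(\alpha,\rho_1).
\end{equation}
Inequality (\ref{eq:up}) gives the monotonicity on $(0,1]$, and (\ref{eq:down}) gives it on $[1,\infty)$. Together they show that $G_k$ is Lipschitz on $[1/k,\infty)$. As $F_k=0$ on $(0,1/k]$, continuity follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Clearly (c) implies (a), and (a) implies (b) by Theorem \ref{thm:peak}. Suppose that (c) fails. By Theorem \ref{thm:peak}, $\Delta'=\Delta(\alpha',\rho')>0$ for some $\alpha'>0$ and $\rho'>1/2$. We show that for every $k\ge2$ and $\rho>1/k$, we have $F_k(\alpha,\rho)<B_k(\rho)$ for all large $\alpha$. This proves the remaining claims.

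The maximum of $\varphi$ is at $s^*=(k\rho)^{-1/(k-1)}\in(0,1)$. Put $u=\alpha'/\alpha$, define $a<s^*$ by $\varphi'(a)=u$, and let
\[
\kappa=-\tfrac12\varphi''(a)=\rho\binom k2a^{k-2},\qquad\lambda=\frac{u\rho'}\kappa,\qquad b=a+\lambda.
\]
As $\alpha\to\infty$, we have $a\to s^*$ and $\kappa$ tends to a positive limit, so eventually $b<1$. Since $\varphi''$ is nonincreasing, $\varphi'(b)\le u-2\kappa\lambda<0$. Lemma \ref{lem:window} with $j=2$ gives
\[
G_k(\alpha,\rho)\le\varphi(a)+\frac{u^2}{4\kappa}(1-\Delta').
\]
Taylor's formula gives $\varphi(s^*)=\varphi(a)+u^2/(4\kappa)+O(u^3)$. Hence $G_k(\alpha,\rho)<\varphi(s^*)$ for large $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Suppose that a test runs in time $d^{\tau n}$ and has advantage at least $1/n$ for all large $n$, where $\alpha\ge3$. We build a guesser for tightness $1-q_0$, where $q_0=q^K$. In the bounds $O(\alpha^c)$ below, the constants depend only on $K,p$ and $\rho$.

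\textbf{Step 1: one hidden solution.} The $K$-forced law depends only on which assignments agree at which variables. So we may assume that $\sigma^i(x)\in[K]$ for all $i$ and $x$. Put $d_0=\lfloor d/K\rfloor$, and identify $Kd_0$ of the $d$ values with $[d_0]\times[K]$.

Take a $\mathrm{Bernoulli}(q_0)$ instance with $n$ variables, $m$ constraints and domain $[d_0]$. For a constraint on $(x,y)$, let $\mu$ be the law of a $K\times K$ block of independent $\mathrm{Bernoulli}(q)$ bits. Let $\mu'$ be $\mu$ conditioned to have ones at all positions $(\sigma^i(x),\sigma^i(y))$, so that $\mu\ge q_0\mu'$. Replace each allowed tuple by a block drawn from $\mu'$, and each forbidden tuple by a block drawn from $(\mu-q_0\mu')/(1-q_0)$. Allow the tuples involving leftover values independently with probability $q$. Finally, relabel all domains at random and resize all relations to $Q$.

An unforced input becomes an unforced RB instance. If the input is forced with solution $\sigma$, then before relabelling and resizing we have a $\mathrm{Bernoulli}(q)$ instance whose relations are conditioned to allow the assignments $x\mapsto(\sigma(x),\sigma^i(x))$. Resizing a relation deletes $O(d)$ of its $\Theta(d^2)$ tuples in expectation. So the result is within total variation distance $O(m/d)=o(1/n)$ of a $K$-forced instance. We obtain a test $\D$ between forced and unforced $\mathrm{Bernoulli}(q_0)$ instances with advantage at least $1/(2n)$.

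\textbf{Step 2: predicting one value.} In hybrid $j$, only the constraints inside $\{x_1,\dots,x_j\}$ are forced. For some $j<n$, the test $\D$ has advantage at least $1/(2n^2)$ between hybrids $j$ and $j+1$. Let $X_0=\{x_1,\dots,x_j\}$. Call the constraints inside $X_0$ the \emph{base}, and those joining $x_{j+1}$ to $X_0$ the \emph{star}.

By Chernoff's bound, with probability $1-O(n^{-3})$ their numbers $m_0,m_1$ satisfy
\begin{equation}\label{eq:counts}
m_0\le\E m_0+o(m),\qquad m_1\le\E m_1+O(\alpha^{1/2})\ln n.
\end{equation}
So we can fix values of $m_0,m_1$ satisfying (\ref{eq:counts}), given which the advantage is $\beta\ge1/(4n^2)$. All other constraints are unforced in both hybrids, and we can generate them ourselves. Let $\Phi\in[0,1]$ be the acceptance probability of $\D$ as a function of the base and the star.

Let $J$ consist of the base and the scopes of the star. For $v\in[d_0]$, let $Y_v$ consist of the bits of the star's relations in which $x_{j+1}$ has value $v$. Taking expectations over unforced star relations, define
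\[
g_v(J,Y_v)=\E[\Phi\mid J,Y_v]-\E[\Phi\mid J].
\]
Given $J$, unforced $Y_v$ are independent. So the $g_v$ are orthogonal projections of $\Phi$ on mutually orthogonal spaces, and $\sum_v\E[g_v^2\mid J]\le\mathrm{Var}(\Phi\mid J)\le1/4$. In hybrid $j+1$, the $Y_v$ are still independent given $J$ and $\sigma$, and only the law of $Y_{v^*}$ changes, where $v^*=\sigma(x_{j+1})$. Therefore $|\E g_{v^*}|=\beta$ in that hybrid.

The predictor estimates each $g_v$ by the mean $\hat g_v\in[-1,1]$ of $d$ independent differences of two runs of $\D$. This estimate is unbiased and has variance at most $1/d$. It marks $v$ with probability $\hat g_v^2/4$, and returns the marked value if there is exactly one. Given $J$ and $\sigma$, the marks are independent, and the expected number of wrong marks is at most $(1/4+1)/4<1/2$. Hence, on a forced base and star, the predictor returns $v^*$ with probability at least
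\[
\tfrac18\E\hat g_{v^*}^2\ge\tfrac18\beta^2\ge n^{-5}.
\]

\textbf{Step 3: guessing a whole solution.} Take a forced $\mathrm{Bernoulli}(q_0)$ instance with parameters $(\alpha,3K\rho)$ and $n_*$ variables, and put $n=\lfloor n_*/3\rfloor$. It has $(9+o(1))m$ constraints. So the mean number of constraints on a pair of variables is $(1+o(1))m/\binom n2$, as in Step 2. Keep only the first $d_0$ values of each variable. Its hidden solution $\sigma$ survives with probability $d^{-o(n)}$, and we condition on this.

Split the variables into $X_0,X_1,X_2$, of sizes $j$, $n$ and at least $n$. Classify the constraints as follows: those inside $X_0$; for each $x\in X_1$, those joining $x$ to $X_0$; for each $x\in X_2$, those joining $x$ to $X_1$; for each $x\in X_0$, those joining $x$ to $X_2$; and the rest. Condition on the class of every constraint. We may assume that the class sizes are balanced.

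By discarding constraints, or adding fresh unforced ones with uniform scopes in the class, form a base of size $m_0$ and, for each $x\in X_1$, a star of size $m_1$. By (\ref{eq:counts}), at most $O(\alpha^{1/2})n\ln n$ constraints are added. They are all satisfied by $\sigma$ with probability at least $d^{-O(\alpha^{-1/2})n}$. Conditionally on this, the base together with any one star has the law of hybrid $j+1$. Given the base and $\sigma|_{X_0}$, the stars, with the values of $\sigma$ at their centres, are independent and identically distributed. By Jensen's inequality, the predictor is right on all of $X_1$ with probability at least $n^{-5n}$.

Now give each $x\in X_2$, and then each $x\in X_0$, a uniformly random value consistent with the constraints in its class. Suppose that the class has size $m_x$ and all earlier values are right. By Jensen's inequality, this value is right with probability at least $1/(1+dq_0^{m_x})$. We have $\E m_x\ge(2K\rho-o(1))\log_{1/q_0}d$ and $2K\rho\ge1$. So by balance, all these values are right with probability $d^{-o(n)}$.

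Altogether we output $\sigma$ with probability $\varepsilon\ge d^{-O(\alpha^{-1/2})n}$, using polynomially many calls to the test. The hypergraphs on which this probability is at least $\varepsilon/2$ have probability at least $\varepsilon/2$. So we have a $(\tau/3,h,\gamma)$-guesser with $h,\gamma=O(\alpha^{-1/2})$. For large $\alpha$, Lemma \ref{lem:tosolve} and statement (c) for tightness $1-q_0$ give
\[
\frac1{12K\rho}=B_2(3K\rho)\le\frac\tau3+O(\alpha^{-1/4}).
\]
This contradicts $\tau<1/(4K\rho)$ when $\alpha$ is large. \qed

\section{Hiding cliques in random graphs}\label{sec:cliques}

Let $L=\log_2n$. The random graph $\mathbb G(n,1/2)$ has cliques of size about $2L$, and Karp \cite{Karp} asked whether one of size $(1+\epsilon)L$ can be found efficiently. The planted clique problem \cite{Jerrum} concerns the graph $\mathbb G(n,1/2,t)$, in which a random set of $t$ vertices is made into a clique. The hardness theorem of \cite{JP}, which motivates the cryptographic proposal in \cite{Zhou}, relates the two problems only for $t\le2L$. Our method reaches every constant multiple of $L$.

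For $c>1$ and $t=\lceil cL\rceil$, let $F\cl(c)$ be the infimum of all $\tau$ such that a $t$-clique of $\mathbb G(n,1/2,t)$ can be found w.h.p.\ in time $n^{\tau L}$. For $c<2$, define $U\cl(c)$ in the same way for $\mathbb G(n,1/2)$. Put
\[
\Delta\cl(c)=\tfrac12\min\{1,c-1\}^2-F\cl(c).
\]

\begin{theorem}\label{thm:clique}
We have $U\cl(c)=F\cl(c)$ for $1<c<2$, and for all $c,c'>1$,
\[
\Delta\cl(c)\ge\min\Bigl\{1,\frac{c-1}{c'-1}\Bigr\}^2\Delta\cl(c')\ge0.
\]
Suppose that $U\cl(1+\epsilon)=\epsilon^2/2$ for some $\epsilon\in(0,1)$. Then for every $c\ge2$ we have $F\cl(c)=1/2$. Moreover, under this assumption, for $\tau<1/2$ no algorithm running in time $n^{\tau L}$ distinguishes $\mathbb G(n,1/2,\lceil cL\rceil)$ from $\mathbb G(n,1/2)$ with advantage $n^{-o(1)}$.
\end{theorem}

A planted clique hypothesis with a precise constant in the exponent is mentioned as a possibility in \cite{MRS}. At $t=2L$, the time $n^{L/2}=n^{t/4}$ agrees with Rossman's bounded-depth lower bound for cliques of fixed size \cite{Rossman}.

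\begin{proof}
Let $N$ count the $t$-cliques, and put $\psi(s)=s-s^2/2$. Then $\E[N]=2^{(\psi(c)+o(1))L^2}$, and (\ref{eq:identity}) holds without $H$. A $(\tau,h)$-guesser runs in time $2^{(\tau+o(1))L^2}$ and outputs the planted clique with probability at least $2^{-(h+o(1))L^2}$.

\textbf{Step 1: guessing and solving.} We claim that
\begin{equation}\label{eq:Gcl}
\tfrac12-\Delta\cl(c)=F\cl(c)+\psi(c)_+=\inf\{\tau+h:\text{ there is a }(\tau,h)\text{-guesser}\}.
\end{equation}
The first equality follows from the definitions. In the planted graph,
\[
\E_f[N]\le\sum_i\binom tin^{t-i}2^{\binom i2-\binom t2}=2^{(\psi(c)_++o(1))L^2},
\]
so a solver is a guesser with $h=\psi(c)_+$, as in Lemma \ref{lem:toguess}. Conversely, given a guesser, apply Proposition \ref{prop:dilute} with vertices as points, pairs as cells and $\theta=1/t$. Then apply Proposition \ref{prop:noise} with pairs as coordinates, $q=1/2$, $m=\binom t2$ and $\xi=1/n$. W.h.p.\ the graph and its planted clique are such that the new algorithm outputs that clique with probability at least $2^{-(h+O(\delta)+o(1))L^2}$. Step 4 of Lemma \ref{lem:tosolve}, with $\delta\to0$, proves (\ref{eq:Gcl}).

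For $c<2$, the classical second moment bound (cf.\ \cite{BE})
\[
\frac{\E[N^2]}{\E[N]^2}\le\sum_{i=0}^t\Bigl(\frac{t^22^{t/2}}n\Bigr)^i=1+o(1)
\]
shows that the two laws are at total variation distance $o(1)$. So $U\cl(c)=F\cl(c)$.

\textbf{Step 2: transfer.} In $\mathbb G(n,1/2)$, set aside $t$ disjoint groups of $\lfloor n/(2t)\rfloor$ vertices. A greedy step extends a clique of size $i$ by a vertex of an unused group. It succeeds with probability at least $\frac12\min\{1,2^{-i}\lfloor n/(2t)\rfloor\}$. So $t$ greedy steps succeed with probability at least $2^{-(1/2-\psi(c)+o(1))L^2}$. This is a $(0,1/2)$-guesser, and hence $\Delta\cl\ge0$.

Now let $u=\min\{1,(c-1)/(c'-1)\}$ and $b=1+u(c'-1)\le c$, and take a $(\tau',h')$-guesser for $c'$. Make $\lfloor(1-u)L\rfloor$ greedy steps. They succeed with probability $2^{-o(L^2)}$, and then w.h.p.\ the chosen vertices have at least $n'=\lfloor n^u/8\rfloor$ common neighbours outside the groups. The first $n'$ of these span a copy of $\mathbb G(n',1/2)$, on which we run the guesser. By (\ref{eq:identity}), it finds a clique of size $\lceil c'\log_2n'\rceil\le c'uL$ with probability at least $2^{-(u^2(h'-\psi(c'))+o(1))L^2}$.

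We now have a clique of size $bL-O(1)$, which is at most $t$. Greedy steps complete it with probability at least $2^{-(\psi(b)-\psi(c)+o(1))L^2}$. Since $\psi(b)-u^2\psi(c')=(1-u^2)/2$, we have built a $(u^2\tau',u^2h'+(1-u^2)/2)$-guesser. By (\ref{eq:Gcl}), $\Delta\cl(c)\ge u^2\Delta\cl(c')$. In particular, $\Delta\cl$ vanishes everywhere if it vanishes at $1+\epsilon$.

\textbf{Step 3: detection.} Let $\D$ be a test with time $n^{\tau L}$ and advantage $n^{-o(1)}$. It suffices to show that $F\cl(c+2)\le\tau$. Permuting the input at random, we may assume that $\D$ is symmetric. For some $j<t$, it has advantage $\beta=n^{-o(1)}$ between planted sizes $j$ and $j+1$.

Take a graph with a planted clique of size $\lceil(c+2)L\rceil$, and split its vertices into halves $V_0,V_1$. With probability $2^{-O(L)}$, exactly $j$ planted vertices lie in $V_0$, and we condition on this. The set $R$ of planted vertices in $V_1$ then has size at least $2L$.

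Let $\Phi_0$ be the acceptance probability of $\D$ when all pairs not inside $V_0$ are redrawn. For $v\in V_1$, let $\Phi_v$ be the acceptance probability when the pairs between $v$ and $V_0$ are also kept, and put $g_v=\Phi_v-\Phi_0$. Given the planted set and the graph on $V_0$, the $g_v$ are independent, and $\sum_{v\notin R}\E g_v^2\le1/4$ by orthogonality, as in the proof of Theorem \ref{thm:many}. For $v\in R$ they are conditionally identically distributed, and unconditionally $|\E g_v|=\beta$.

Estimate each $g_v$ by $n$ pairs of runs, and mark $v$ with probability $\hat g_v^2/4$. As before, Jensen's inequality shows that the marked set equals $R$ with probability at least $\frac12(\beta^2/4)^{|R|}=2^{-o(L^2)}$. The probability that at least $L$ unplanted vertices of $V_0$ are adjacent to all of $R$ is at most $(n2^{-2L})^L=2^{-L^2}$, which is negligible in comparison. Output the marked set together with a uniformly random subset of its common neighbourhood in $V_0$. This is the planted clique with probability $2^{-o(L^2)}$. So there is a $(\tau,0)$-guesser for $c+2$, and (\ref{eq:Gcl}) completes the proof.
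\end{proof}

\section{Conclusions}

For binary model RB with large polynomial domains, and for cliques of logarithmic size, improving the backtracking exponent is one problem, whether or not a solution is hidden and on whichever side of the threshold the instance lies. Three questions remain.

First, for $k\ge3$, does an improvement far above the threshold give one below it? Inequality (\ref{eq:down}) gives the opposite direction, but a partial assignment of a $k$-ary instance leaves constraints of mixed arity. Second, can Theorem \ref{thm:main} be proved for a single value of $\alpha$, or across different values of $p$? Third, our equivalence starts from the exact exponent. Does merely exponential hardness of unforced instances imply exponential hardness of forced instances at every density above the threshold?

\end{document}
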